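# The statistical cost of a complicated surface: mean curvature in penalized density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood estimator with a Laplace–Beltrami penalty on the log density was designed for surfaces of complicated shape, yet its error bounds depend on the surface in an unspecified way. This dependence is quantified here, sharply in the worst case. Consider any smooth, closed, connected surface of unit area immersed in Euclidean space, with Willmore energy $\mathcal W$. Suppose that the density takes values in $[a,b]$, with $a>0$, and that the Laplacian of its logarithm has $L^2$ norm at most $R$. A smoothing parameter that does not depend on the surface then gives squared Hellinger risk at most $(bR/(n\sqrt a))^{2/3}+\mathcal W/n$, for every sample size $n$. For densities between $1/2$ and $2$, $R\ge1$, $1\le p\le2$ and $B$ above an absolute constant, the largest minimax risk among such surfaces with mean curvature of $L^p$ norm at most $B$ has order $\min\{1,(R/n)^{2/3}+(B/\sqrt n)^p\}$, and the estimator attains it. Thus the usual rate $n^{-2/3}$ holds uniformly over these surfaces exactly when $p\ge4/3$. The explicit constants come from an eigenvalue inequality with the sharp Weyl term and an additive Willmore term. Risk bounds are also given for surfaces with boundary, and for finite elements on sufficiently fine, strictly Delaunay meshes.

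*Keywords:* differential regularization, minimax risk, Willmore energy, Weyl's law, surface finite elements

## 1. Introduction

This work studies how the shape of a surface affects the accuracy with which a density on it can be estimated. Arnone, Ferraccioli, Pigolotti and Sangalli [1] proposed a penalized likelihood estimator for this problem, building on Silverman [21], Gu and Qiu [10] and Ferraccioli et al. [8]. Its purpose is to handle domains such as mountainous terrain and the cerebral cortex. Their convergence theorem gives the rate $n^{-2/3}$ on a fixed surface, under an a priori condition on the estimate itself. That statement reads the same on a round sphere and on a deeply folded cortex. It does not say which features of the shape make estimation harder, or whether another estimator would cope with them better.

Other results on manifolds also leave this question open. Hendriks [13], Pelletier [20] and, recently, Klopp and Noskov [14] work on a fixed manifold. The bounds of Cleanthous et al. [5] depend on volume growth and heat kernel constants. For surfaces, those of Berenfeld and Hoffmann [2] and Divol [6] depend on the reach, which a single narrow fold or neck can make arbitrarily small. Bertin and Klutchnikoff [3] study the effect of the local geometry of a domain on pointwise estimation. Empirical process bounds for penalized likelihood [24] rest on entropy estimates whose constants again depend on the domain.

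Here we show that, once the area is normalized, an integral of the mean curvature $H$ and the length of the boundary control the whole effect of the shape. All our risk bounds assume a positive lower bound on the density.

- On a closed surface, and for bounded densities, the shape adds at most $n^{-1}\int H^2$ to the squared Hellinger risk bound (Theorem 2). All constants are explicit, and nothing is assumed about the estimate.
- For log densities of finite roughness, the curvature need only be counted linearly where its radius is below the spacing of the data (Theorem 3). This bound allows a boundary, with Neumann conditions.
- For densities between $1/2$ and $2$ with bounded roughness, these costs are unavoidable in the worst case, even for an estimator tailored to the surface (Theorem 4). The critical integrability exponent of $H$ is $4/3$.

The explicit constants come from a result in spectral geometry (Theorem 1). It implies that a closed surface $\mathcal M$ has at most $\Lambda|\mathcal M|/\pi+\frac49\int H^2$ Laplace eigenvalues in $[0,\Lambda]$. The closest bounds that we know are those of Harrell and Stubbe [11, Theorem 4.1], building on [7], which involve $|\mathcal M|\sup H^2$ in place of $\int H^2$. In dimensions three and higher, integral bounds follow by combining the Michael–Simon inequality [19] with the Cwikel–Lieb–Rozenblum inequality as proved in [18]. The latter fails in dimension two [17]. Kokarev [16] uses $\int H^2$ to bound eigenvalues in the opposite direction.

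The statistical proofs replace the sample by a positive density that the penalized likelihood can barely distinguish from it. This is a weak duality argument; see Koenker and Mizera [15] for dual forms of penalized likelihood. We build the density from a resolvent, whose positivity holds on every surface.

Section 2 presents the geometry and the estimator. Section 3 states the risk bounds and their optimality, and Section 4 treats finite elements. Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Density estimation over immersed surfaces

### 2.1. Mean curvature and the spectrum

A *surface* is a compact, connected, smooth two-dimensional manifold $\mathcal M$, with smooth and possibly empty boundary, whose metric is induced by a smooth immersion $\iota:\mathcal M\to\mathbb R^N$. It is *closed* if the boundary is empty. Unmarked integrals and the $L^2$ norm $\|\cdot\|$ refer to area. The letters $c$ and $C$ denote positive absolute constants, independent in particular of $\mathcal M$ and $N$.

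Let $\Delta$ be the Laplace–Beltrami operator. The mean curvature vector is $\mathbf H=\frac12\Delta\iota$, and $H=|\mathbf H|$. The *Willmore energy* is
$$\mathcal W=\int H^2 .$$
It is invariant under dilations and equals $4\pi$ for a round sphere.

On a closed surface, let $0=\eta_0<\eta_1\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_k$.

**Theorem 1.** *For every closed surface and every $t>0$, there is a function $\beta_t\ge0$ with $\int\beta_t\le\mathcal W/9$ such that*
$$\sum_{k\ge0}\frac{\phi_k(x)^2}{(1+t\eta_k)^2}\le\frac1{4\pi t}+\beta_t(x),\qquad x\in\mathcal M. \tag{1}$$
*Consequently,*
$$\sum_{k\ge0}\frac1{(1+t\eta_k)^2}\le\frac{|\mathcal M|}{4\pi t}+\frac{\mathcal W}9 . \tag{2}$$

*Proof.* See Appendix A. □

Taking $t=1/\Lambda$ gives the counting bound quoted in the introduction. By Weyl's law, the coefficient $1/(4\pi)$ cannot be reduced. The round sphere, with $t\to\infty$, shows that $1/9$ cannot be reduced below $1/(4\pi)$. Linear growth in $\mathcal W$ is also necessary: Appendix D constructs surfaces with $\mathcal W\le Cm$ and $m$ arbitrarily small eigenvalues.

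### 2.2. The estimator

From now on $|\mathcal M|=1$. This can be arranged by a dilation, which only rescales the smoothing parameter. Let $V$ consist of the functions in $W^{2,2}(\mathcal M)$ whose normal derivative vanishes on the boundary, and set
$$J(u)=\int(\Delta u)^2,\qquad V_1=\Big\{u\in V:\int e^u=1\Big\}.$$
Note that $4\mathcal W$ is this same roughness, summed over the coordinate functions of the surface.

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f_0=e^{u_0}$. For $\lambda>0$, the estimator of [1] is $\hat f=e^{\hat u}$, where $\hat u$ minimizes
$$-\frac1n\sum_{i=1}^nu(X_i)+\int e^u+\lambda J(u) \tag{3}$$
over $V$. The minimizer exists, is unique and belongs to $V_1$ [1, Theorem 1 and Lemma 1].

Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $D(f\|g)=\int f\log(f/g)$. We use the standard inequalities $h^2\le2$ and $h^2(f,g)\le D(f\|g)\le\int(f-g)^2/g$.

## 3. Finite-sample properties

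**Assumption 1.** *There are constants $0<a\le b$ such that $a\le f_0\le b$.*

**Theorem 2.** *Let $\mathcal M$ be closed and let Assumption 1 hold. For all $n\ge1$ and $\lambda>0$,*
$$\mathbb E\,h^2(\hat f,f_0)\le2\inf_{u\in V_1}\big\{D(f_0\|e^u)+\lambda J(u)\big\}+\frac b{4n\sqrt{a\lambda}}+\frac{\mathcal W}n . \tag{4}$$
*In particular, if $u_0\in V$, $J(u_0)\le R^2$ with $R>0$, and $\lambda=(b/(16nR^2\sqrt a))^{2/3}$, then*
$$\mathbb E\,h^2(\hat f,f_0)\le\Big(\frac{bR}{n\sqrt a}\Big)^{2/3}+\frac{\mathcal W}n . \tag{5}$$

*Proof.* See Appendix B. □

The shape therefore acts like at most a constant times $\mathcal W$ extra parameters. The genus, reach, injectivity radius and pointwise curvature do not enter. As in [1], roughness is measured intrinsically, by the penalty itself.

The next result allows a boundary and gives less weight to very large curvature. Define
$$\Gamma_n=\frac1n\int_{\mathcal M}\min\big\{H^2,\;H\sqrt{nf_0}\big\}+\frac1n\int_{\partial\mathcal M}\sqrt{nf_0},$$
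where the second integral is with respect to length. Here $(nf_0)^{-1/2}$ is the nominal spacing of the observations.

**Theorem 3.** *Let $\mathcal M$ be any surface, and suppose that $u_0\in V$ and $f_0\ge a>0$. For all $n\ge1$ and $\lambda>0$,*
$$\mathbb E\,h^2(\hat f,f_0)\le C\Big\{\lambda J(u_0)+\frac1{n\sqrt{a\lambda}}+\Gamma_n\Big\}.$$

*Proof.* See Appendix C. □

On a closed surface $\Gamma_n\le\mathcal W/n$, so this bound requires no upper bound on $f_0$.

We now turn to optimality. Let
$$\mathcal F(\mathcal M,R)=\{e^u:\ u\in V_1,\ J(u)\le R^2,\ \tfrac12\le e^u\le2\}.$$
Let $\mathcal R_n(\mathcal M,R)$ be the minimax squared Hellinger risk over this class, among all estimators, which may use $\mathcal M$ and $R$. Let $\widehat{\mathcal R}_n(\mathcal M,R)$ be the maximal risk over the same class of the estimator (3) with $\lambda=(nR^2)^{-2/3}$.

**Theorem 4.** *There is an absolute constant $B_0$ such that the following statements hold for all $n\ge1$, $R\ge1$ and $B\ge B_0$.*

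*(i) Let $1\le p\le2$ and $r_n=\min\{1,(R/n)^{2/3}+(B/\sqrt n)^p\}$. Then*
$$c\,r_n\le\sup_{\mathcal M}\mathcal R_n(\mathcal M,R)\le\sup_{\mathcal M}\widehat{\mathcal R}_n(\mathcal M,R)\le C\,r_n,$$
*where the suprema run over closed surfaces of unit area with $\|H\|_{L^p}\le B$. The lower bound already holds for embedded surfaces of genus zero in $\mathbb R^3$.*

*(ii) On every closed orientable surface of unit area and genus $g$ with $\mathcal W+g\le4\pi(nR^2)^{1/3}$,*
$$c\min\{1,(R/n)^{2/3}\}\le\mathcal R_n(\mathcal M,R)\le\widehat{\mathcal R}_n(\mathcal M,R)\le C\min\{1,(R/n)^{2/3}\}.$$

*(iii) There is a smooth planar domain of unit area and boundary length at most $B$ for which $\mathcal R_n(\mathcal M,R)\ge c\min\{1,B/\sqrt n\}$.*

*Proof.* See Appendix D. □

For fixed $R$ and $B$, the rate in (i) is $n^{-2/3}$ when $p\ge4/3$ and $n^{-p/2}$ when $p<4/3$. The same smoothing parameter is optimal for all $p$ and $B$. Part (iii) shows that the boundary term in $\Gamma_n$ is also needed. The least favourable surfaces in (i) and (iii) depend on $n$, whereas (ii) applies to each individual surface that meets its condition.

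## 4. The finite element estimator

Let $\mathcal M$ be closed, and let $\mathcal M_{\mathcal T}$ be a closed triangulated surface with flat triangles. Suppose that $\Pi:\mathcal M\to\mathcal M_{\mathcal T}$ is a homeomorphism which is $\ell$-bi-Lipschitz for the intrinsic distances. Let $f_{\mathcal T}$ be the density of $\Pi(X_1)$.

Let $V_{\mathcal T}$ be the space of continuous piecewise linear functions, with nodal basis $\psi_i$. The mass and stiffness matrices are $R_0=(\int\psi_i\psi_j)$ and $R_1=(\int\nabla\psi_i\cdot\nabla\psi_j)$. If $u$ has coefficient vector $\mathbf u$, the discrete penalty of [1] is
$$J_{\mathcal T}(u)=\mathbf u^\top R_1R_0^{-1}R_1\mathbf u .$$
Define $\hat f_{\mathcal T}$ by minimizing (3) over $V_{\mathcal T}$, with data $\Pi(X_i)$, penalty $J_{\mathcal T}$ and exact integration over $\mathcal M_{\mathcal T}$.

**Assumption 2.** *For every edge, the adjacent triangles $\tau,\tau'$ and the opposite angles $\alpha,\alpha'$ satisfy*
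$$b\ell^3(|\tau|+|\tau'|)\le16\sqrt{a\lambda}\,(\cot\alpha+\cot\alpha').$$

This is a quantitative Delaunay condition. If $\alpha+\alpha'$ stays away from $\pi$, it holds when the triangles have area below a constant times $\sqrt\lambda$.

**Theorem 5.** *Under Assumptions 1 and 2,*
$$\mathbb E\,h^2(\hat f_{\mathcal T},f_{\mathcal T})\le2\inf_{u\in V_{\mathcal T},\ \int e^u=1}\big\{D(f_{\mathcal T}\|e^u)+\lambda J_{\mathcal T}(u)\big\}+\frac{b\ell^3}{4n\sqrt{a\lambda}}+\frac{\mathcal W}n ,$$
*where $\mathcal W$ is the Willmore energy of $\mathcal M$.*

*Proof.* See Appendix E. □

The last two terms do not depend on the number of nodes. The first is a deterministic approximation error, which we do not bound further.

## 5. Conclusions and open questions

For the classes in Theorem 4, the Laplace–Beltrami penalty copes with complicated shapes as well as any method can, up to absolute constants, and its tuning need not take the shape into account.

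Our bounds use Hellinger loss, which is weaker than the symmetrized Kullback–Leibler loss of [1]. They require a positive lower bound on the density, and we do not know whether its influence can be removed uniformly over surfaces. We have not analysed the choice of $\lambda$ by cross-validation. Finally, we do not know whether (2) holds with $\mathcal W/(4\pi)$ in place of $\mathcal W/9$. That inequality would be sharp in Weyl's law as $t\to0$, and would become Willmore's inequality $\mathcal W\ge4\pi$ as $t\to\infty$.

## Appendix A. Proof of Theorem 1

We transplant Euclidean kernels to the surface, as Cheng, Li and Yau [4] did for minimal submanifolds. The curvature term is handled by completing a square, as in Simon's monotonicity formula [22].

After a dilation we may assume $t=1$; the area is arbitrary in this appendix. Let $G=(1-\Delta)^{-1}$. Its kernel is symmetric and nonnegative, with $\int G(x,y)\,dy=1$. By Parseval's identity, the left side of (1) equals $\int G(x,y)^2dy$.

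Fix $x$, and put $Y(y)=\iota(y)-\iota(x)$, $r=|Y|$ and $\theta=|Y^\perp|/r$, where $Y^\perp$ is the component normal to the surface at $y$. Then
$$|\nabla r^2|^2=4r^2(1-\theta^2),\qquad\Delta r^2=4+4\,\mathbf H\cdot Y^\perp.$$
Let $F$ be smooth on $(0,\infty)$ with $F''-F'/r>0$. Where $r>0$, the chain rule and maximization over $\theta$ give
$$\begin{aligned}\Delta[F(r)]&=F''+\frac{F'}r-\Big(F''-\frac{F'}r\Big)\theta^2+2F'\,\frac{\mathbf H\cdot Y^\perp}r\\&\le F''+\frac{F'}r+\frac{(F')^2}{F''-F'/r}\,H^2 .\end{aligned} \tag{6}$$

We apply this to $F_1=K_0(r)/(2\pi)$ and $F_2=rK_1(r)/(4\pi)$, where
$$K_j(r)=\int_0^\infty e^{-r\cosh s}\cosh(js)\,ds$$
are the modified Bessel functions. Recall that $K_0'=-K_1$, that $(rK_1)'=-rK_0$, and that $rK_1\to1$ as $r\to0$. In particular $rK_1\le1$. These identities give
$$F_1''+\frac{F_1'}r=F_1,\qquad\frac{(F_1')^2}{F_1''-F_1'/r}=\frac{K_1^2}{2\pi(K_0+2K_1/r)}\le\frac1{4\pi},$$
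$$F_2''+\frac{F_2'}r=F_2-F_1,\qquad\frac{(F_2')^2}{F_2''-F_2'/r}=\frac{rK_0^2}{4\pi K_1}\le\frac1{4\pi e}.$$
The last inequality follows from Cauchy–Schwarz and $ze^{-z}\le1/e$:
$$\frac{rK_0^2}{K_1}\le\int_0^\infty\frac{re^{-r\cosh s}}{\cosh s}\,ds\le\frac1e\int_0^\infty\frac{ds}{\cosh^2s}=\frac1e .$$

The function $r$ has finitely many zeros, one of which is $x$. Near each zero $\theta=O(r)$, so the last two terms in the first line of (6) are bounded for both choices of $F$. The flux of $-\nabla[F_1(r)]$ through a shrinking circle about a zero tends to $1$, and that of $-\nabla[F_2(r)]$ tends to $0$. Thus each zero contributes a positive unit mass for $F_1$ and none for $F_2$. As measures,
$$(1-\Delta)[F_1(r)]\ge\delta_x-\frac{H^2}{4\pi},\qquad(1-\Delta)[F_2(r)]\ge F_1(r)-\frac{H^2}{4\pi e}.$$
Both sides of the second inequality belong to $L^2$.

Apply $G$ to both inequalities, and evaluate the second at $x$, using $F_2(0)=1/(4\pi)$:
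$$G(x,y)\le F_1(r(y))+\frac{G[H^2](y)}{4\pi},\qquad G[F_1(r)](x)\le\frac1{4\pi}+\frac{G[H^2](x)}{4\pi e}.$$
Multiply the first by $G(x,y)$, integrate in $y$ and insert the second. This yields (1) with
$$\beta_1=\frac{G[H^2]}{4\pi e}+\frac{G[G[H^2]]}{4\pi}.$$
Since $G$ preserves integrals, $\int\beta_1=(1+e^{-1})\mathcal W/(4\pi)\le\mathcal W/9$. Integrating (1) gives (2). □

## Appendix B. Proof of Theorem 2

The first step is a deterministic comparison. In this step and the next, $\mathcal M$ may have a boundary, and $f_0$ is any density bounded away from zero and infinity.

**Lemma 1.** *Let $q\in L^2$ be a probability density and let $w\in L^2$. Both may depend on the sample. Suppose that*
$$\frac1n\sum_iv(X_i)=\int qv-\int w\,\Delta v\qquad\text{for all }v\in V. \tag{7}$$
*Then, for every $u\in V_1$,*
$$h^2(\hat f,f_0)\le4D(q\|f_0)+2\int q(u_0-u)+2\lambda J(u)+2\int w\,\Delta u+\frac{\|w\|^2}{2\lambda}.$$

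*Proof.* Both $\hat u$ and $u$ belong to $V_1$, so minimality and (7) give
$$-\int q\hat u+\int w\,\Delta\hat u+\lambda J(\hat u)\le-\int qu+\int w\,\Delta u+\lambda J(u).$$
Moreover $\int w\,\Delta\hat u+\lambda J(\hat u)\ge-\|w\|^2/(4\lambda)$. Adding $\int q\log q$, we obtain
$$D(q\|\hat f)\le D(q\|f_0)+\int q(u_0-u)+\lambda J(u)+\int w\,\Delta u+\frac{\|w\|^2}{4\lambda}.$$
Finally, $h^2(\hat f,f_0)\le2D(q\|\hat f)+2D(q\|f_0)$ by the triangle inequality for $h$. □

**A resolvent that preserves $P$.** Write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L^2(P)$. For $t>0$, let $T_t\psi$ be the solution $v\in V$ of
$$f_0v-t\Delta v=f_0\psi .$$
By the Lax–Milgram theorem and elliptic regularity, $T_t$ is an isomorphism from $L^2(P)$ onto $V$. On $L^2(P)$ it is a self-adjoint contraction with eigenvalues $(1+t\mu_k)^{-1}$, where the $\mu_k$ are the min–max values of $\|\nabla v\|^2/\|v\|_P^2$. It fixes constants. Testing the equation with the negative part of $v$ shows that it preserves nonnegativity.

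Since $V$ embeds in a Hölder space, $T_t\psi(x)=\langle\rho_{t,x},\psi\rangle_P$ for an element $\rho_{t,x}\in L^2(P)$ that depends continuously on $x$. The properties just listed imply
$$\rho_{t,x}\ge0,\qquad\int\rho_{t,x}\,dP=1,\qquad\int\rho_{t,x}\,\psi(x)\,dP(x)=T_t\psi. \tag{8}$$
They also give
$$v(x)=\int\rho_{t,x}\,v\,dP-t\int\rho_{t,x}\,\Delta v\quad(v\in V),\qquad\mathbb E\|\rho_{t,X_1}\|_P^2=\sum_k\frac1{(1+t\mu_k)^2}. \tag{9}$$

**Conclusion of the proof.** Take
$$t=\sqrt{8a\lambda},\qquad\rho=\frac1n\sum_i\rho_{t,X_i},\qquad q=\rho f_0,\qquad w=t(\rho-1).$$
Since $\int\Delta v=0$ on $V$, (9) implies (7). By (8), $\mathbb Eq=f_0$ and $\mathbb Ew=0$. Also
$$D(q\|f_0)\le\|\rho-1\|_P^2,\qquad\|w\|^2\le\frac{t^2}a\|\rho-1\|_P^2=8\lambda\|\rho-1\|_P^2 .$$
Taking expectations in Lemma 1 and using independence gives
$$\mathbb E\,h^2(\hat f,f_0)\le2D(f_0\|e^u)+2\lambda J(u)+\frac8n\sum_k\frac1{(1+t\mu_k)^2}. \tag{10}$$
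The min–max principle gives $\mu_k\ge\eta_k/b$. By (2), the last term of (10) is at most
$$\frac8n\Big(\frac b{4\pi t}+\frac{\mathcal W}9\Big)=\frac b{\sqrt2\,\pi n\sqrt{a\lambda}}+\frac{8\mathcal W}{9n}.$$
This proves (4). With $u=u_0$ and the stated $\lambda$, the first two terms of (4) sum to at most $6\lambda R^2$. Since $6<16^{2/3}$, (5) follows. □

## Appendix C. Proof of Theorem 3

We keep the operators of Appendix B. The Michael–Simon inequality [19] states that $\|\psi\|\le C\int(|\nabla\psi|+H\psi)$ for smooth $\psi\ge0$ with compact support in the interior of a surface. By approximation, and using the cutoffs $\min\{1,\operatorname{dist}(\cdot,\partial\mathcal M)/\varepsilon\}$, it implies
$$\|\psi\|\le C\Big\{\int(|\nabla\psi|+H\psi)+\int_{\partial\mathcal M}\psi\Big\} \tag{11}$$
for all continuous nonnegative $\psi\in W^{1,2}(\mathcal M)$.

Define a measure $\sigma$ and functions $\sigma_t\ge0$ by
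$$\int\psi\,d\sigma=\int\psi\sqrt{f_0}\,\big(H+\tfrac12|\nabla u_0|\big)+\int_{\partial\mathcal M}\psi\sqrt{f_0},\qquad\sigma_t=\int\rho_{t,y}\,d\sigma(y).$$
Set $\omega(z)=z^2/(1+z)$ and $\gamma=2\Gamma_n+\|\nabla u_0\|^2/(2n)$.

**Lemma 2.** *For every $t>0$,*
$$\|\rho_{t,x}\|_P^2\le C\{t^{-1}+\sigma_t(x)^2\}\quad\text{for almost every }x,\qquad\int\omega(\sigma_t/\sqrt n)\,dP\le\gamma .$$

*Proof.* The first bound uses a truncation familiar from heat kernel estimates [9]. Let $\zeta\ge0$ be bounded with $\int\zeta\,dP=1$. Put $v=T_t\zeta$ and $s=\|v\|_P^2$, and note that $\int v\,dP=1$. Testing the equation for $v$ with $v/(v+s)$ gives
$$t\int\frac{s\,|\nabla v|^2}{(v+s)^2}\le1 .$$
Let $v_*=(v-s/4)_+$. Since $v^2\le v_*^2+sv/2$, we have $\|v_*\|_P^2\ge s/2$. On $\{v>s/4\}$ we have $v+s\le5v$, so by Cauchy–Schwarz
$$\int|\nabla v_*|\sqrt{f_0}\le t^{-1/2}\Big(\int_{\{v>s/4\}}\frac{(v+s)^2}s\,dP\Big)^{1/2}\le5t^{-1/2}.$$
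Applying (11) to $v_*\sqrt{f_0}$ yields
$$\|T_t\zeta\|_P\le C\Big\{t^{-1/2}+\int v\,d\sigma\Big\}=C\big\{t^{-1/2}+\langle\sigma_t,\zeta\rangle_P\big\}.$$
Now let $\zeta$ be the normalized indicator of a ball shrinking to $x$. Then $T_t\zeta\to\rho_{t,x}$ in $L^2(P)$ by (8). Lebesgue's differentiation theorem gives the first bound.

For the second, write $\sigma_t=T_t\widetilde H+\xi_t$, where $\widetilde H=(H+\frac12|\nabla u_0|)/\sqrt{f_0}$. The boundary contribution $\xi_t$ is nonnegative, and $\int\xi_t\,dP=\int_{\partial\mathcal M}\sqrt{f_0}$. The function $\omega$ is convex and 1-Lipschitz on $[0,\infty)$. Jensen's inequality and (8) therefore give
$$\int\omega(\sigma_t/\sqrt n)\,dP\le\int\omega(\widetilde H/\sqrt n)\,dP+\int_{\partial\mathcal M}\sqrt{f_0/n}.$$
The right side is at most $\gamma$, because $\omega(y+z)\le2\omega(y)+2\omega(z)$ and $\omega(z)\le\min\{z,z^2\}$. □

We now prove the theorem. The idea is to smooth an observation less when it falls where the curvature is large. Set $t=\sqrt{a\lambda}$. We may assume $nt\ge1$, since otherwise the claim follows from $h^2\le2$.

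*Step 1: a local smoothing scale.* Let $t_j=4^{-j}t$. Let $j(x)$ be the least $j\ge0$ with $\sigma_{t_j}(x)\le2^j\sqrt n$, and let $A_j=\{x:j(x)=j\}$. Since $\omega(2^j)\ge2^{j-1}$, Lemma 2 and Markov's inequality show that $j(x)$ is finite almost everywhere and that
$$P(A_j)\le2^{2-j}\gamma,\qquad j\ge1. \tag{12}$$
Put $\rho_x=\rho_{t_{j(x)},x}$ and $\kappa(x)=\|\rho_x\|_P^2/n$. By Lemma 2, $\kappa\le C\{(nt)^{-1}+\omega(\sigma_t/\sqrt n)\}$ on $A_0$, and $\kappa\le C4^j$ on $A_j$. Summing with (12),
$$\mathbb E\big[\log(1+\kappa(X_1))+16^{-j(X_1)}\kappa(X_1)\big]\le C\{(nt)^{-1}+\gamma\}. \tag{13}$$

*Step 2: the comparison density and its bias.* Define
$$\rho=\frac1n\sum_i\rho_{X_i},\qquad q=\rho f_0,\qquad w=t\Big(\frac1n\sum_i4^{-j(X_i)}\rho_{X_i}-1\Big).$$
Identity (7) follows from (9). With $\bar\rho=\mathbb E\rho$, (8) and $T_t1=1$ give
$$\bar\rho-1=\sum_{j\ge1}(T_{t_j}-T_t)1_{A_j},\qquad\frac{\mathbb Ew}t=\sum_{j\ge1}(4^{-j}T_{t_j}-T_t)1_{A_j}.$$
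Each $T_{t_j}$ is a contraction. Hence both sums have $L^2(P)$ norm at most $2\sum_{j\ge1}P(A_j)^{1/2}\le C\sqrt\gamma$.

*Step 3: the two error terms.* Independence, (13) and Step 2 give
$$\frac{\mathbb E\|w\|^2}\lambda\le\mathbb E\|w/t\|_P^2\le C\{(nt)^{-1}+\gamma\}.$$
Next, Jensen's inequality for the probability measures $\rho_{X_i}dP$ gives
$$D(q\|f_0)=\frac1n\sum_i\int\rho_{X_i}\log\rho\,dP\le\frac1n\sum_i\log\langle\rho_{X_i},\rho\rangle_P .$$
A second application, conditionally on $X_i$, yields
$$\mathbb E\,D(q\|f_0)\le\mathbb E\log\big(\kappa(X_1)+\langle\rho_{X_1},\bar\rho\rangle_P\big).$$
For $y,z\ge0$, concavity of the logarithm and $y/(1+y)\le\log(1+y)$ give
$$\log(y+z)\le\log(1+y)+\frac{z-1}{1+y}\le2\log(1+y)+z-1 .$$
Also $\mathbb E\langle\rho_{X_1},\bar\rho\rangle_P-1=\|\bar\rho-1\|_P^2$. Thus (13) and Step 2 imply $\mathbb E\,D(q\|f_0)\le C\{(nt)^{-1}+\gamma\}$.

*Step 4: conclusion.* Lemma 1 with $u=u_0$ gives $h^2(\hat f,f_0)\le4D(q\|f_0)+4\lambda J(u_0)+\|w\|^2/\lambda$. It remains to bound the gradient term in $\gamma$. Since $0\le u_0-\log a\le2\sqrt{f_0/a}$, we have $\|u_0-\log a\|\le2/\sqrt a$. Therefore
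$$\frac{\|\nabla u_0\|^2}n=-\frac1n\int(u_0-\log a)\,\Delta u_0\le\frac{2\sqrt{J(u_0)}}{n\sqrt a}\le\lambda J(u_0)+\frac1{(nt)^2}.$$
As $nt\ge1$, the theorem follows. □

## Appendix D. Proof of Theorem 4

The upper bounds follow from Theorem 3, from $h^2\le2$, and from the inequality $\min\{H^2,Hy\}\le H^py^{2-p}$ for $1\le p\le2$. In part (ii), note that $\mathcal W/n\le4\pi(R/n)^{2/3}$.

All the lower bounds use the next lemma. Write $\operatorname{sd}(\psi)=\|\psi-\int\psi\|$.

**Lemma 3.** *Let $s,\Lambda>0$ and $Q\ge4$. Suppose that $\psi_1,\dots,\psi_Q\in W^{1,2}(\mathcal M)$ satisfy*
$$|\psi_i|\le1,\qquad\|\psi_i\|\le s,\qquad\|\nabla\psi_i\|^2\le\Lambda s^2,\qquad\operatorname{sd}(\psi_i-\psi_j)\ge s/16\quad(i\ne j).$$
*Then $\mathcal R_n(\mathcal M,R)\ge c\min\{s^2,\ n^{-1}\log Q,\ R^2/\Lambda^2\}$.*

*Proof.* Let $t=1/(64^2\Lambda)$, and let $v_i\in V$ solve $v_i-t\Delta v_i=\psi_i$. Positivity and contractivity of the resolvent give $|v_i|\le1$ and $\|v_i\|\le s$. The spectral theorem gives $\|v_i-\psi_i\|\le\sqrt t\,\|\nabla\psi_i\|\le s/64$. Hence $\|\Delta v_i\|\le64\Lambda s$ and $\operatorname{sd}(v_i-v_j)\ge s/32$.

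Define
$$f_i=\frac{e^{\delta v_i}}{\int e^{\delta v_i}},\qquad\delta=\min\Big\{\frac13,\ \frac R{64\Lambda s},\ \frac1{4s}\sqrt{\frac{\log Q}n}\Big\}.$$
Then $|\log f_i|\le2/3<\log2$, and $f_i\in\mathcal F(\mathcal M,R)$. The mean value theorem gives
$$h^2(f_i,f_j)\ge\tfrac18\|\log f_i-\log f_j\|^2\ge c\,\delta^2s^2,\qquad D(f_i\|1)\le\operatorname{sd}(f_i)^2\le4\delta^2s^2 .$$
By Fano's inequality [23, Chapter 2], every test among the $f_i$ has average error probability at least $1-(4n\delta^2s^2+\log2)/\log Q\ge1/4$. The minimax risk is therefore at least $c\,\delta^2s^2$. □

**Lower bound in (ii).** Hassannezhad [12] proved that $\eta_k|\mathcal M|\le C(k+g)$ for all $k\ge1$, on every closed orientable Riemannian surface of genus $g$. Take $k=\lceil2^{13}\pi(nR^2)^{1/3}\rceil$, so that $k\ge2^{11}(\mathcal W+g)$. Then $\eta_k\le Ak$ for an absolute constant $A$. Inequality (1), with $t=1/(Ak)$, gives
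$$\nu(x):=\frac1k\sum_{j=1}^k\phi_j(x)^2\le A+\frac{4\beta_t(x)}k .$$

For $z\in\mathbb R^k$, let $Z_z=\sum_{j=1}^kz_j\phi_j$. Let $\bar Z_z$ be its truncation to $[-L,L]$, where $L=160A$. If $z$ is Gaussian with mean zero and covariance $I/k$, then $Z_z(x)$ has variance $\nu(x)$, and
$$\mathbb E\big(Z_z(x)-\bar Z_z(x)\big)^2\le\min\{\nu(x),\ 3\nu(x)^2/L^2\}.$$
Where $\nu>2A$ we have $\nu\le8\beta_t/k$. Consequently
$$\mathbb E\|Z_z-\bar Z_z\|^2\le\frac{12A^2}{L^2}+\frac{\mathcal W}k\le2^{-10}.$$
By Markov's inequality, the set $\{z:|z|\le2,\ \|Z_z-\bar Z_z\|\le1/16\}$ has probability at least $1/2$.

Bounding the Gaussian density by its maximum, any ball of radius $1/4$ has probability at most $(\sqrt e/4)^k\le2^{-k}$. A maximal $1/4$-separated subset of the above set thus has $Q\ge2^{k-1}$ points. For distinct points of this subset,
$$\operatorname{sd}(\bar Z_z-\bar Z_{z'})\ge\tfrac14-\tfrac2{16}=\tfrac18.$$
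Truncation does not increase the $L^2$ norm or the Dirichlet energy. The functions $\bar Z_z/L$ therefore satisfy Lemma 3 with $s=2/L$ and $\Lambda=Ak$. We obtain
$$\mathcal R_n(\mathcal M,R)\ge c\min\{1,\ k/n,\ R^2/k^2\}\ge c\min\{1,(R/n)^{2/3}\}.$$

**Lower bound in (i).** The round sphere of unit area has $\|H\|_{L^p}=\sqrt{4\pi}$ and satisfies the condition in (ii). It supplies the term $\min\{1,(R/n)^{2/3}\}$, which also settles the case $n<16$. For $n\ge16$ we obtain the other term from a chain of dumbbells.

Fix a smooth closed convex surface of revolution $\Sigma$ about the vertical axis, whose top and bottom contain horizontal unit discs centred on that axis. In cylindrical coordinates $(r,z)$, fix also a smooth embedded annulus of revolution in $\{r\le2,\ |z|\le1\}$ that coincides with the planes $z=\pm1$ for $1\le r\le2$. Call it the neck.

Let $16\le m\le n$, $d=n^{-1/2}$ and $0<\varepsilon<d/2$. Stack $\Sigma$ and $m$ copies of $d\Sigma$ along the axis, leaving gaps of height $2\varepsilon$. At each gap, remove the two facing discs of radius $2\varepsilon$ and glue in the neck scaled by $\varepsilon$. The result is a smooth embedded surface of genus zero. As $\varepsilon\to0$, its area tends to $|\Sigma|(1+m/n)$.

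Scaling a piece by a factor $\varrho$ multiplies $\int H^p$ by $\varrho^{2-p}$. After normalizing the area to one, we therefore have, for small $\varepsilon$,
$$\int H^p\le C_1(1+mn^{p/2-1}), \tag{14}$$
where $C_1\ge1$ is an absolute constant.

In the coordinates before normalization, define $\chi_j$ on the $j$th small copy as follows. It equals $\log(r/2\varepsilon)/\log(d/2\varepsilon)$ on the two flat annuli $2\varepsilon\le r\le d$, and it equals $1$ outside the two flat discs of radius $d$. Set $\chi_j=0$ on the rest of the surface. These functions take values in $[0,1]$ and have disjoint supports.

As $\varepsilon\to0$, we have $\|\nabla\chi_j\|^2=4\pi/\log(d/2\varepsilon)\to0$. After normalization, both $\|\chi_j\|^2$ and the area of the support of $\chi_j$ tend to $1/(n+m)$. Hence, for small $\varepsilon$,
$$\frac1{3n}\le\|\chi_j\|^2\le\frac1n,\qquad\|\nabla\chi_j\|^2\le\frac1n,\qquad\Big|\bigcup_j\operatorname{supp}\chi_j\Big|\le\frac23 . \tag{15}$$

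The Varshamov–Gilbert bound [23, Lemma 2.9] provides $Q\ge2^{m/8}$ words $e\in\{0,1\}^m$ at mutual Hamming distance at least $m/8$. Put $\psi_e=\sum_je_j\chi_j$. By Cauchy–Schwarz, a function $\psi$ supported on a set of area at most $2/3$ satisfies $\operatorname{sd}(\psi)^2\ge\|\psi\|^2/3$. Thus $\operatorname{sd}(\psi_e-\psi_{e'})^2\ge m/(72n)$ for distinct words. Lemma 3 applies with $s^2=m/n$ and $\Lambda=1$, and gives
$$\mathcal R_n(\mathcal M,R)\ge c\,m/n. \tag{16}$$

Finally, let $B_0\ge32C_1$ and choose
$$m=\min\big\{n,\ \lfloor B^pn^{1-p/2}/(2C_1)\rfloor\big\}.$$
Then $m\ge16$, and (14) gives $\|H\|_{L^p}\le B$. Inequality (16) gives the required term $c\min\{1,(B/\sqrt n)^p\}$.

**Proof of (iii).** It suffices to treat $n\ge16$, since the minimax risk is nonincreasing in $n$. Place a unit disc and $m$ discs of radius $d=n^{-1/2}$ in a row, with gaps of length $d$. Join neighbours by straight corridors of width $\varepsilon$, round the corners at scale $\varepsilon$, and normalize the area. The boundary has length at most $C_1(1+m/\sqrt n)$, after enlarging $C_1$ if necessary.

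Let $\chi_j$ equal $1$ on the $j$th small disc and decrease linearly to $0$ along the nearest third of each adjoining corridor. Its Dirichlet energy is $O(\varepsilon/d)$, so (15) holds for small $\varepsilon$. Hence (16) holds, and the preceding choice of $m$ with $p=1$ completes the proof. □

## Appendix E. Proof of Theorem 5

The discrete functional is strictly convex. It is also coercive: $J_{\mathcal T}$ is positive definite on functions of mean zero, and Jensen's inequality for $\int e^u$ controls the mean. Thus the minimizer exists and is unique. Differentiating along constants shows that $\hat f_{\mathcal T}$ integrates to one.

Let $\Delta_{\mathcal T}v\in V_{\mathcal T}$ have coefficients $-R_0^{-1}R_1\mathbf v$. Then $J_{\mathcal T}(v)=\|\Delta_{\mathcal T}v\|^2$ and $\int\Delta_{\mathcal T}v=0$. The proof of Lemma 1 applies unchanged with $V_{\mathcal T}$, $\Delta_{\mathcal T}$ and $f_{\mathcal T}$.

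The map $\Pi$ distorts areas and Dirichlet energies by factors of at most $\ell^2$. In particular $a/\ell^2\le f_{\mathcal T}\le b\ell^2$. Set
$$t=\sqrt{8a\lambda}/\ell,\qquad R_f=\Big(\int\psi_i\psi_jf_{\mathcal T}\Big),\qquad S=R_f+tR_1 .$$
For an edge $ij$, Assumption 2 gives
$$S_{ij}\le\frac{b\ell^2(|\tau|+|\tau'|)}{12}-\frac t2(\cot\alpha+\cot\alpha')\le0 .$$
The other off-diagonal entries vanish. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Therefore the function $\rho_x\in V_{\mathcal T}$ with coefficient vector $S^{-1}(\psi_i(x))_i$ is nonnegative. By construction,
$$v(x)=\int\rho_xvf_{\mathcal T}-t\int\rho_x\,\Delta_{\mathcal T}v,\qquad v\in V_{\mathcal T}.$$
Taking $v=1$ shows that $\rho_xf_{\mathcal T}$ is a density.

Let $X$ have density $f_{\mathcal T}$. Since $\mathbb E(\psi_i(X))_i=R_f\mathbf1=S\mathbf1$, we have $\mathbb E\rho_X=1$. Moreover,
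$$\mathbb E\int\rho_X^2f_{\mathcal T}=\operatorname{tr}\big[(S^{-1}R_f)^2\big]=\sum_k(1+t\mu_k^{\mathcal T})^{-2},$$
where the $\mu_k^{\mathcal T}$ are the eigenvalues of $R_1$ relative to $R_f$. These are the properties used to derive (10), and $t^2=8\lambda\,a/\ell^2$ matches the lower bound on $f_{\mathcal T}$. Hence (10) holds for the discrete estimator, with $\mu_k^{\mathcal T}$ in place of $\mu_k$.

Composing functions of $V_{\mathcal T}$ with $\Pi$ and applying the min–max principle gives $\mu_k^{\mathcal T}\ge\eta_k/(b\ell^2)$. By (2), the sum above is at most $b\ell^2/(4\pi t)+\mathcal W/9$. Substituting into (10) proves the theorem. □
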